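\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\MK}{\mathcal{M}_K}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}

\title{Recovering reserves from prices in Cournot mean field games of controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the equilibrium price of a Cournot mean field game of controls determines the distribution of the producers' reserves. For a non degenerate diffusion, a price function with negative slope and zero terminal payoff, we prove that the price on an arbitrarily short final time interval determines the initial density. For uniformly bounded densities we obtain a logarithmic stability estimate, which is optimal when the interval lies in the second half of the game. If moreover the price function is analytic and production rates are positive, any time interval determines the density. For every nonzero admissible terminal payoff, identification fails for short horizons and a suitable linear demand, continuous in time.
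\end{abstract}

\section{Introduction}
Mean field games (MFG) \cite{HCM,LL} describe the equilibria of large populations of small agents. In a MFG of controls the agents interact through their actions, for instance through a market price \cite{BHP,CL}. A basic example is the Cournot model of Gu\'eant, Lasry and Lions \cite{GLL} for the extraction of an exhaustible resource. It takes the distribution of reserves as an input and returns a price path. In a real market, however, prices are public and reserves are not, and inferring reserves from market data is an old problem associated with the work of Hubbert \cite{Hub}. In this paper we study this inference within the model.

We use the formulation of Camilli, Lauri\`ere and Tang \cite{CLT}. The reserve of a producer takes values in $\LL=(0,L)$ and follows
$$
dX_t=-q_t\,dt+\sqrt2\,\sigma(X_t)\,dB_t,
$$
with reflection at $L$. A producer who reaches $0$ leaves the market. Extraction at rate $q\ge0$ earns $q\PP(t)-\gamma q-\kappa q^2$ per unit time, a reserve $x$ left at time $T$ is worth $u_T(x)$, and gains are discounted at rate $\lambda$. Here $\kappa>0$ and $\gamma,\lambda\ge0$. With $Q=(0,T)\times\LL$ and $H(y)=y_+^2/(4\kappa)$, the equilibrium conditions are
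\begin{equation}\label{MFG}
\left\{\begin{aligned}
(i)\quad&\partial_tu+\sigma^2\partial^2_{xx}u-\lambda u+H(\PP(t)-\gamma-\partial_xu)=0\quad\text{in }Q,\\
&u(t,0)=0,\quad\partial_xu(t,L)=0,\quad u(T,\cdot)=u_T,\\
(ii)\quad&\partial_tm-\partial^2_{xx}(\sigma^2m)-\partial_x(qm)=0\quad\text{in }Q,\\
&m(t,0)=0,\quad\big(\partial_x(\sigma^2m)+qm\big)(t,L)=0,\quad m(0,\cdot)=m_0,\\
(iii)\quad&q=\frac{(\PP(t)-\gamma-\partial_xu)_+}{2\kappa},\quad\psi(t)=\int_0^Lqm\,dx,\quad\PP(t)=P(t,\psi(t)).
\end{aligned}\right.
\end{equation}
The function $\psi$ is the aggregate production and $\partial_xu$ is the Hotelling rent. The usual price functions come from linear and constant elasticity demand:
\begin{equation}\label{examples}
P(t,a)=\pi_{\rm sub}-\frac{e^{-\rho t}}{E}\,a,\qquad P(t,a)=\Big(\frac{Ee^{\rho t}}{\delta_0+a}\Big)^{1/\eta},\qquad E,\delta_0,\eta>0.
\end{equation}

Existence, uniqueness and a learning algorithm for \eqref{MFG} are given in \cite{CLT}; see \cite{CS,GB,GS} for a related model. We consider the map $m_0\mapsto\PP(\cdot)$, all other data being known. For two distinct probability densities, set
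\begin{equation}\label{dnu}
F_0(x)=\int_x^L(m_{0,1}-m_{0,2})\,dx',\qquad d=\|F_0\|_{L^2(\LL)},\qquad\nu=\frac{\|m_{0,1}-m_{0,2}\|_{L^2(\LL)}}{d}.
\end{equation}
The Wasserstein distance of the two densities is $W_1=\|F_0\|_{L^1}\le\sqrt L\,d$, and $\nu\ge1/L$ measures how fast their difference oscillates. Our main result, Theorem \ref{main}, states that for $\sigma>0$, $u_T=0$ and densities bounded by a fixed constant,
\begin{equation}\label{mainest}
\max_{[T-\eps,T]}|\psi_1-\psi_2|\ \ge\ e^{-C\nu^2}\Big(\frac\eps T\Big)^{C\nu}d\qquad\text{for all }\eps\in(0,T].
\end{equation}
The same bound holds for prices if $P(t,\cdot)$ has uniformly negative slope. Hence two different initial densities cannot produce prices which agree to infinite order at $T$. For fixed $\eps$, a small discrepancy $\omega$ in the data gives $W_1\le C_\eps|\log\omega|^{-1/2}$. No smallness condition is needed, and the constraint $q\ge0$ may bind. For $\eps\le T/2$ the exponents $\nu^2$, $\nu$ and $1/2$ are optimal (Theorem \ref{sharp}).

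The condition $u_T=0$ cannot be dropped. For every other admissible $u_T$ and every small $T$, we construct a linear demand, continuous in time, under which a whole segment of initial densities has the same price and production (Theorem \ref{fail}). Finally, if $u_T=0$, $P$ is analytic with negative slope and $q>0$, then the price on any time interval determines $m_0$ (Theorem \ref{anywindow}). In that case the early price history determines the rest of the equilibrium.

Inverse problems for MFG are surveyed in \cite{LLZ}. Costs are reconstructed in \cite{DLOY,LMZ}. Closer to our problem are the works which determine the state $(u,m)$ from one measurement by Carleman estimates. The data are both unknowns at the final time in \cite{KLL,LY}, the density at both ends of the time interval together with $u_T$ in \cite{KA}, and lateral Cauchy data of both unknowns in \cite{ILY}. Here the only observation is one spatial average, whose weight $q$ itself depends on $m_0$. We are not aware of an earlier identification result of this kind for \eqref{MFG}. For a deterministic Cournot model, equations (3.25) and (3.27) of Graewe, Horst and Sircar \cite{GHS} can be read backwards, and they then give the distribution of the reserves exhausted before $T$. Without noise, large reserves cannot be identified (Remark \ref{nonoise}).

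The idea of the proof is that, near $T$, the rent is small and concentrated near $x=0$. To leading order, production then measures the mass of surviving producers, which is the boundary value of the solution of a parabolic equation with a Neumann condition. The observation thus provides approximate Cauchy data. To control the error we use the Dirichlet quotient of Bardos and Tartar \cite{BT} and the Gaussian frequency function of Poon \cite{Poon}, in the global form of \cite{PW}; see also \cite{CK}. These tools are classical. The new ingredients are a bound on the price feedback, which is nonlocal in space and depends on the future, in the Gaussian norm, and a choice of times at which the boundary value dominates the error. The optimality proof uses the Borsuk--Ulam theorem as in the theory of $n$-widths \cite{Pin}, and time analyticity is obtained with the parameter trick of Angenent \cite{Ang}.

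We do not treat degenerate diffusions such as geometric Brownian motion. We also leave open whether an interval ending before $T$ suffices when the constraint $q\ge0$ binds.

\section{Assumptions and preliminary results}
We write $W^{1,2}_4(Q)$ for the space of functions $v$ with $v,\partial_tv,\partial_xv,\partial^2_{xx}v\in L^4(Q)$. We use two facts from \cite[Lemma II.3.3 and Section IV.9]{LSU}. First, the $W^{1,2}_4$ norm controls a H\"older norm of $v$ and $\partial_xv$ on $\overline Q$. Second, consider a linear uniformly parabolic equation with continuous leading coefficient, bounded lower order coefficients, a source in $L^4$, a constant Dirichlet or Neumann datum at each endpoint and a compatible $\mathcal C^2$ initial datum. It has a unique solution in $W^{1,2}_4(Q)$, whose norm is controlled by the norms of the data.

\begin{assumption}
The following conditions hold throughout, with a fixed $K>1/L$.
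\begin{itemize}
\item[\bf(A.1)] $m_0\in\MK:=\{m_0\in\mathcal C^1([0,L]):\ m_0(0)=0,\ 0\le m_0\le K,\ \int_0^Lm_0\,dx=1\}$.
\item[\bf(A.2)] $u_T\in\mathcal C^3([0,L])$ is nondecreasing and $u_T(0)=u_T'(L)=0$.
\item[\bf(A.3)] $P$ is continuous on $[0,T]\times[0,\infty)$, nonincreasing in $a$, and $\gamma<P(t,0)\le\gamma+C_P$. Each $P(t,\cdot)$ is $C_L$-Lipschitz on $[0,\bar q]$, where $\bar q=C_P/(2\kappa)$.
\item[\bf(A.4)] $\sigma\in\mathcal C^2([0,L])$ and $\sigma\ge\sigma_0>0$.
\end{itemize}
\end{assumption}
When only the price is observed, we also require:
\begin{itemize}
\item[\bf(A.5)] There is $c_L>0$ such that $P(t,a)-P(t,a')\ge c_L(a'-a)$ for all $t$ and $0\le a\le a'\le\bar q$.
\end{itemize}
Both examples \eqref{examples} satisfy (A.3) and (A.5) if $P(t,0)>\gamma$ on $[0,T]$. Positive constants $c,C$ may depend on $K$ and on all the data except the initial densities.

We denote the net price by $p=\PP-\gamma$. A solution of \eqref{MFG} has $p\in\mathcal C([0,T])$ and $u\in W^{1,2}_4(Q)$, while $m\in L^2(0,T;H^1)\cap\mathcal C([0,T];L^2)$ solves $(ii)$ weakly, with test functions vanishing at $x=0$. If $|\beta|\le\bar q$ and
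$$
\partial_tv+\sigma^2\partial^2_{xx}v-\lambda v-\beta\partial_xv+g=0,\qquad v(t,0)=\partial_xv(t,L)=0,\quad v(T,\cdot)=0,
$$
then the facts above, applied with $g$ replaced by $0$ before time $t$, give
\begin{equation}\label{lin}
\|v(t)\|_{\mathcal C^1([0,L])}\le C\|g\|_{L^4((t,T)\times\LL)}.
\end{equation}

We first describe the response of the producers to a given price, following \cite[Section 2]{CLT}.

\begin{lemma}\label{response}
Let $p\in\mathcal C([0,T])$, and let $m_0\in\mathcal C^1([0,L])$ vanish at $0$, with no sign condition.
\begin{itemize}
\item[(a)] Problem $(i)$ has a unique solution $u[p]$, and $\partial_xu[p]\ge0$. Problem $(ii)$ with $q[p]=(p-\partial_xu[p])_+/(2\kappa)$ has a unique solution $m[p]$. The function $S=\int_x^Lm[p]\,dx'$ belongs to $W^{1,2}_4(Q)$ and solves
\begin{equation}\label{Seq}
\partial_tS=\partial_x(\sigma^2\partial_xS)+q\,\partial_xS,\qquad\partial_xS(t,0)=S(t,L)=0.
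\end{equation}
\item[(b)] The map $p\mapsto(\partial_xu[p],m[p])\in\mathcal C(\overline Q)^2$ is continuous. It sends bounded sets to sets bounded in a H\"older norm, with a bound that is uniform as $T$ decreases.
\item[(c)] If $m_0\in\MK$, then $m[p]\ge0$ and $\int_0^Lm[p]\,dx\le1$. If also $p\le C_P$, then $q[p]\le\bar q$ and $m[p]\le C$.
\end{itemize}
\end{lemma}
\begin{proof}
Restrict the controls to $[0,\max p_+/(2\kappa)]$. The Hamiltonian becomes globally Lipschitz, so \eqref{lin} and a contraction argument give a solution $u$. Since the Hamiltonian and $u_T$ are nonnegative, $u\ge0$, and thus $\phi=\partial_xu$ is nonnegative at $x=0$. Moreover $\phi$ is a weak solution of
\begin{equation}\label{phieq}
\partial_t\phi+\partial_x(\sigma^2\partial_x\phi)-q\,\partial_x\phi-\lambda\phi=0,\qquad\phi(t,L)=0,\quad\phi(T,\cdot)=u_T'.
\end{equation}
The maximum principle gives $\phi\ge0$, so the upper bound on the controls can be removed. Next solve \eqref{Seq} with initial datum $\int_x^Lm_0$. Then $-\partial_xS$ solves $(ii)$, and it is the only solution by the energy estimate. Uniqueness of $u$ and assertion (b) follow from the linear estimates for $u$, $S$ and their differences. In (c), $m\ge0$ and $S\le1$ by the maximum principle. Finally, $m$ lies below the solution of $(ii)$ whose initial and Dirichlet data equal $K$, and that solution is bounded by the $W^{1,2}_4$ estimate for its primitive.
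\end{proof}

Since (A.3) asks for less time regularity than \cite{CLT}, we include a proof of existence.

\begin{lemma}\label{exist}
System \eqref{MFG} has a solution. Every solution satisfies
$$
0<p_*\le p\le C_P,\qquad p_*:=\frac{2\kappa}{2\kappa+C_L}\min_t\big(P(t,0)-\gamma\big).
$$
\end{lemma}
\begin{proof}
For continuous $p$ with values in $[0,C_P]$ and for each $t$, consider
$$
y\mapsto y+\gamma-P\Big(t,\frac1{2\kappa}\int_0^L(y-\partial_xu[p])_+\,m[p]\,dx\Big).
$$
This function has slope at least $1$, is negative at $0$ and is nonnegative at $C_P$. Let $\hat p(t)$ be its zero. By Lemma \ref{response}(b), the map $p\mapsto\hat p$ is continuous and compact, and Schauder's theorem gives a solution. For any solution, $0\le\psi\le p_+/(2\kappa)$. Hence $p\le C_P$ and $p\ge P(t,0)-\gamma-C_Lp_+/(2\kappa)$, which gives the lower bound.
\end{proof}

From now on we use the variables
$$
\tau=T-t,\qquad z=\int_0^x\frac{dx'}{\sigma(x')}\in[0,\ell],\qquad\ell=z(L),
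$$
in which $\partial_x(\sigma^2\partial_x)=\partial^2_{zz}+\sigma'(x)\partial_z$. The condition $u_T=0$ enters the proof of \eqref{mainest} only through the next lemma.

\begin{lemma}\label{rent}
If $u_T=0$, every solution satisfies $0\le\partial_xu\le C\tau^{1/4}e^{-z^2/(4\tau)}$.
\end{lemma}
\begin{proof}
Fix $t$. By \eqref{lin} with $\beta=0$ and $g=\kappa q^2$, we have $\phi=\partial_xu\le C_0\tau^{1/4}$ on $[t,T]\times[0,L]$. Let $b=\|\sigma'\|_\infty+\bar q/\sigma_0$, which bounds the drift of \eqref{phieq} in the variable $z$. For each $k\ge0$, the function
$$
(s,z)\mapsto C_0\tau^{1/4}\exp\big(-kz+(k^2+bk)(T-s)\big)
$$
is a supersolution of \eqref{phieq} for $s\in(t,T)$. It dominates $\phi$ at $z=0$, at $z=\ell$ and at $s=T$, hence everywhere. At a given point $(t,z)$, take $k=z/(2\tau)$.
\end{proof}

Now let $(u_j,m_j,q_j)$, $j=1,2$, be solutions with initial densities $m_{0,j}\in\MK$. We write $\delta u=u_1-u_2$, and similarly $\delta q,\delta p,\delta\psi$. We also set
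$$
\varrho=m_1-m_2,\qquad\omega(t)=\max_{[t,T]}|\delta\psi|,\qquad Y(t)=\int_0^Lq_1\varrho\,dx.
$$

\begin{lemma}\label{forward}
For every $t\in[0,T]$,
\begin{gather}
\|\delta u(t)\|_{\mathcal C^1}+\|\delta q(t)\|_{L^\infty}\le C\omega(t),\label{dq}\\
c\,\omega(t)\le\max_{[t,T]}|Y|\le C\omega(t),\label{Yom}\\
\omega(t)+\max_{s\in[t,T]}\|\varrho(s)\|_{L^2}\le C\|\varrho(t)\|_{L^2}.\label{Lip}
\end{gather}
In particular, the solution is unique and depends continuously on $m_0$.
\end{lemma}
\begin{proof}
The difference of the two Hamiltonians equals $\beta(\delta p-\partial_x\delta u)$ with $0\le\beta\le\bar q$. Since $|\delta p|\le C_L|\delta\psi|$, estimate \eqref{lin} gives $\|\delta u(t)\|_{\mathcal C^1}\le C\|\delta\psi\|_{L^4(t,T)}$. Also $2\kappa\,\delta q=\vartheta(\delta p-\partial_x\delta u)$ with $0\le\vartheta\le1$. This proves \eqref{dq}. The upper bound in \eqref{Yom} follows from $\delta\psi=Y+\int\delta q\,m_2\,dx$. We rewrite this identity as
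$$
\delta\psi-\frac{\delta p}{2\kappa}\int_0^L\vartheta m_2\,dx=Y-\frac1{2\kappa}\int_0^L\vartheta m_2\,\partial_x\delta u\,dx.
$$
By (A.3), $\delta p\,\delta\psi\le0$, so the left hand side has modulus at least $|\delta\psi|$. Thus $|\delta\psi(s)|^4\le C|Y(s)|^4+C\int_s^T|\delta\psi|^4$, and Gronwall's lemma gives the lower bound in \eqref{Yom}.

For \eqref{Lip} we use the Lasry--Lions argument, as in \cite[Theorem 3.1]{CLT}. For $q\ge0$ we have $H(y)\ge qy-\kappa q^2+\kappa|q-y_+/(2\kappa)|^2$. Testing the equation of $m_j$ with $u_i$ therefore gives
$$
\frac{d}{ds}\Big(e^{-\lambda s}\int_0^Lu_im_j\,dx\Big)\le e^{-\lambda s}\int_0^L\big(\kappa q_j^2-p_iq_j-\kappa|q_i-q_j|^2\big)m_j\,dx,
$$
with equality if $i=j$. Combining the four relations and using $\delta u(T)=0$, we get
\begin{equation}\label{mono}
\kappa\int_t^T\!\!\int_0^Le^{-\lambda s}(m_1+m_2)|\delta q|^2\,dx\,ds\le\int_t^Te^{-\lambda s}\delta p\,\delta\psi\,ds-e^{-\lambda t}\int_0^L\delta u(t)\varrho(t)\,dx.
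\end{equation}
This inequality holds for the responses to any two continuous prices. In equilibrium, its right hand side is at most $C\omega(t)\|\varrho(t)\|_{L^2}$. Since $m_2\le C$, the energy estimate for $\varrho$ reads
$\frac d{ds}\|\varrho\|^2_{L^2}\le C\|\varrho\|_{L^2}^2+C\int m_2|\delta q|^2dx$. Together with \eqref{Yom}, this yields
$$
c\,\omega(t)^2\le\max_{s\in[t,T]}\|\varrho(s)\|_{L^2}^2\le C\|\varrho(t)\|_{L^2}^2+C\omega(t)\|\varrho(t)\|_{L^2}.
$$
Young's inequality gives \eqref{Lip}.
\end{proof}

\section{Uniqueness and stability of the reserves}
Assume $m_{0,1}\ne m_{0,2}$ and regard $F=\int_x^L\varrho\,dx'$ as a function of $(t,z)$. Subscripts $z$ denote derivatives, so that $\varrho\,dx=-F_z\,dz$. By \eqref{Seq},
\begin{equation}\label{Feq}
\partial_tF-F_{zz}=f,\qquad F_z(t,0)=F(t,\ell)=0,
\end{equation}
where $f=(\sigma'+q_1/\sigma)F_z-m_2\,\delta q$. By \eqref{dq},
\begin{equation}\label{fbound}
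|f|\le C\big(|F_z|+\omega(t)\big).
\end{equation}
We denote the norm and the scalar product of $L^2(0,\ell)$ by $\|\cdot\|$ and $(\cdot,\cdot)$. Since $F\in W^{1,2}_4$, the quantities differentiated below are locally absolutely continuous in time and the identities hold a.e. They can be justified by truncating the expansion of $F$ in the functions $\cos((j+\frac12)\pi z/\ell)$.

\begin{lemma}\label{dirichlet}
We have $F(t)\neq0$ for all $t\in[0,T]$. The quotient $\Lambda=\|F_z\|^2/\|F\|^2$ satisfies
$$
c\le\Lambda(t)\le C\Lambda(s)\quad(s\le t),\qquad\Lambda\le C\nu^2,\qquad-C\Lambda\le\frac d{dt}\log\|F\|^2\le-\Lambda+C.
$$
\end{lemma}
\begin{proof}
Poincar\'e's inequality gives $\Lambda\ge c$, and $\Lambda(0)\le C\nu^2$ by \eqref{dnu}. By \eqref{fbound} and \eqref{Lip}, $\|f\|\le C\|F_z\|$. As long as $F\ne0$,
\begin{gather*}
\frac d{dt}\|F\|^2=-2\|F_z\|^2+2(f,F),\\
\|F\|^2\Lambda'=-2\|F_{zz}+\Lambda F\|^2-2(f,F_{zz}+\Lambda F)\le\tfrac12\|f\|^2.
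\end{gather*}
Hence $\Lambda'\le C\Lambda$ and $|\frac d{dt}\log\|F\|^2+2\Lambda|\le C\sqrt\Lambda$. The stated bounds follow, and they prevent $\|F\|$ from reaching zero.
\end{proof}

To localize near $(T,0)$, let $G=\tau^{-1/2}e^{-z^2/(4\tau)}$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_G$ be the scalar product and the norm of $L^2((0,\ell),G\,dz)$. We define
$$
I=\|F\|_G^2,\qquad D=\|F_z\|_G^2,\qquad N=\frac{\tau D}{I},\qquad\mathcal AF=-F_{zz}+\frac z{2\tau}F_z=-\frac{(GF_z)_z}G.
$$
Since $\langle\mathcal AF,F\rangle=D$, the frequency $N$ is the Rayleigh quotient of $\tau\mathcal A$. We measure how far $F$ is from an eigenfunction by
$$
R=\tau\mathcal AF-NF,\qquad V=\|R\|_G^2/I.
$$
Note that $\langle R,F\rangle=0$. When $V$ is small, the single value $F(t,0)$ controls the whole weighted norm.

\begin{lemma}\label{trace}
For $t<T$ we have $F(t,0)^2\le\sqrt{1+4N}\,I$. For a.e. $t$ such that $V(t)\le2^{-10}$,
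$$
I\le8\sqrt{1+4N}\,F(t,0)^2.
$$
\end{lemma}
\begin{proof}
Set $y=z/(2\sqrt\tau)\in[0,y_*]$, $v=e^{-y^2/2}F$, $r=4e^{-y^2/2}R$ and $\mu=1+4N$. Then
$$
-v''+y^2v=\mu v+r,\qquad v'(0)=v(y_*)=0.
$$
Writing $|\cdot|_2$ for the norm of $L^2(0,y_*)$, we have
$$
I=2|v|_2^2,\qquad|r|_2=4\sqrt V\,|v|_2,\qquad|v'|_2^2+|yv|_2^2=\mu|v|_2^2.
$$
The first claim follows from $v(0)^2\le2|v|_2|v'|_2$.

For the second, the derivative of $v'^2+(\mu-y^2)v^2$ is $-2yv^2-2rv'$. Hence, for all $y\le y_*$,
$$
v'(y)^2+(\mu-y^2)v(y)^2+2\int_0^ys\,v(s)^2ds\le\Gamma:=\mu v(0)^2+2|r|_2|v'|_2.
$$
For $y\le\sqrt\mu/2$ this gives $v^2\le4\Gamma/(3\mu)$, so this region contributes at most $2\Gamma/(3\sqrt\mu)$ to $|v|_2^2$. At $y=y_*$ it gives $2\int_0^{y_*}sv^2ds\le\Gamma$, so the region $y\ge\sqrt\mu/2$ contributes at most $\Gamma/\sqrt\mu$. Therefore
$$
|v|_2^2\le\frac{2\Gamma}{\sqrt\mu}\le2\sqrt\mu\,v(0)^2+16\sqrt V\,|v|_2^2,
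$$
and $16\sqrt V\le1/2$ by assumption.
\end{proof}

Next we relate $F(t,0)$ to the observation, and bound the price feedback by the weighted norms.

\begin{lemma}\label{freq}
Let $u_T=0$. Then, for $t<T$,
\begin{equation}\label{obs}
|2\kappa Y(t)-p_1(t)F(t,0)|\le C\tau^{1/4}\sqrt{NI}.
\end{equation}
There is $\tau_0\in(0,\min\{1,T/2\}]$, independent of the initial densities, such that for $0<\tau\le\tau_0$
\begin{gather}
\omega^2\le C(1+N)I,\label{omI}\\
N'+\frac V\tau\le C(1+N),\label{Nprime}\\
-\frac{3N}\tau-C\le(\log I)'\le-\frac N\tau+C,\label{Iprime}
\end{gather}
where primes denote derivatives in $t$.
\end{lemma}
\begin{proof}
\textit{Step 1.} We have $2\kappa q_1=p_1-\min\{p_1,\partial_xu_1\}$ and $F(t,0)=\int\varrho\,dx$. By Lemma \ref{rent}, the left hand side of \eqref{obs} is at most
$$
\int_0^\ell\partial_xu_1\,|F_z|\,dz\le\sqrt D\,\Big(\int_0^\ell\frac{(\partial_xu_1)^2}G\,dz\Big)^{1/2}\le C\tau^{3/4}\sqrt D=C\tau^{1/4}\sqrt{NI}.
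$$

\textit{Step 2.} The weight satisfies $G_z=-\frac z{2\tau}G$ and $-\partial_tG=G_{zz}=(\frac{z^2}{4\tau^2}-\frac1{2\tau})G$. Integrating by parts with the boundary conditions in \eqref{Feq}, we find
\begin{equation}\label{Iid}
I'=-2D+2\langle f,F\rangle,\qquad D'=2\langle\mathcal AF,\partial_tF\rangle-\int_0^\ell F_z^2G_{zz}\,dz.
\end{equation}
Insert $\partial_tF=-\mathcal AF+f+\frac z{2\tau}F_z$ in the second identity. One more integration by parts gives
$$
\frac1\tau\langle\mathcal AF,zF_z\rangle-\int_0^\ell F_z^2G_{zz}\,dz=\big[F_z^2G_z\big]_0^\ell+\int_0^\ell F_z^2\Big(\frac{z^2}{2\tau^2}G-2G_{zz}\Big)dz\le\frac D\tau,
$$
because $G_z(t,0)=0$ and $G_z(t,\ell)<0$. Consequently
\begin{equation}\label{Did}
(\tau D)'\le-2\tau\|\mathcal AF\|_G^2+2\tau\langle\mathcal AF,f\rangle\le\frac\tau2\|f\|_G^2.
\end{equation}

\textit{Step 3.} Let $\mathcal E=I+\tau D=(1+N)I$. Since $\int G\,dz\le\sqrt\pi$, \eqref{fbound} gives $\|f\|_G^2\le C(D+\omega^2)$. By \eqref{Iid}, \eqref{Did} and Young's inequality, $\mathcal E'\le C(\mathcal E+\omega^2)$. On the other hand, $Y^2\le C\mathcal E$ by \eqref{obs} and Lemma \ref{trace}. As $\omega$ is nonincreasing, \eqref{Yom} and Gronwall's lemma give
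$$
\omega(t)^2\le C\sup_{[t,T)}\mathcal E\le C\mathcal E(t)+C\tau\,\omega(t)^2.
$$
Choosing $\tau_0$ small, we absorb the last term and obtain \eqref{omI}.

\textit{Step 4.} For $\tau\le\tau_0$ we now have $\|f\|_G^2\le C(D+I)$. Thus $2|\langle f,F\rangle|\le D+CI$, and \eqref{Iprime} follows from \eqref{Iid}. Finally, $\|R\|_G^2=\tau^2\|\mathcal AF\|_G^2-N^2I$, so \eqref{Iid} and \eqref{Did} give
$$
IN'=(\tau D)'-NI'\le-\frac2\tau\|R\|_G^2+2\langle R,f\rangle\le-\frac1\tau\|R\|_G^2+\tau\|f\|_G^2.
$$
Dividing by $I$ gives \eqref{Nprime}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (A.1)--(A.4) and $u_T=0$. There is $C>0$ such that, for any distinct $m_{0,1},m_{0,2}\in\MK$ and any $\eps\in(0,T]$,
$$
\max_{[T-\eps,T]}|\psi_1-\psi_2|\ge e^{-C\nu^2}\Big(\frac\eps T\Big)^{C\nu}d,
$$
where $d$ and $\nu$ are defined in \eqref{dnu}. Under (A.5), the same estimate holds for $\PP_1-\PP_2$.
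\end{theorem}
\begin{proof}
Let $n=\nu+2/\tau_0$, so that $2\le n\le C\nu$. Set $t_1=T-2/n$ and $t_2=T-1/n$.

\textit{Step 1.} We show that $N\le Cn$ near $T$. From the bounds of $G$ on $[0,\ell]$,
$$
I(t_1)\le\sqrt n\,\|F(t_1)\|^2,\qquad I(t_2)\ge\sqrt n\,e^{-\ell^2n/4}\|F(t_2)\|^2.
$$
Lemma \ref{dirichlet} gives $\|F(t_1)\|^2\le e^{Cn^2(t_2-t_1)}\|F(t_2)\|^2$ and $\|F(t_2)\|^2\ge e^{-Cn^2}d^2$. Hence
$$
I(t_1)\le e^{Cn}I(t_2),\qquad I(t_2)\ge e^{-Cn^2}d^2.
$$
The upper bound in \eqref{Iprime} now gives $\int_{t_1}^{t_2}N\tau^{-1}dt\le Cn$. Since $\int_{t_1}^{t_2}\tau^{-1}dt=\log2$, we have $N\le Cn$ at some point of $[t_1,t_2]$. Integrating \eqref{Nprime} from that point, we find a constant $C_1$ such that
\begin{equation}\label{budget}
N\le C_1n\ \text{ on }[t_2,T),\qquad\int_{t_2}^T\frac V\tau\,dt\le C_1n.
\end{equation}
The lower bound in \eqref{Iprime} then yields
\begin{equation}\label{Ilow}
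I(t)\ge c\,(n\tau)^{3C_1n}I(t_2)\ge\tau^{3C_1n}e^{-Cn^2}d^2\qquad\text{on }[t_2,T).
\end{equation}

\textit{Step 2.} We choose an observation time. For a.e. $t\in[t_2,T)$ with $V(t)\le2^{-10}$, Lemma \ref{trace}, \eqref{obs}, \eqref{budget} and $p_1\ge p_*$ give
$$
2\kappa|Y(t)|\ge\big(c\,n^{-1/4}-C\tau^{1/4}n^{1/2}\big)\sqrt{I(t)}.
$$
Fix $c_1\in(0,\min\{1,T\}]$ such that the second term is at most half of the first whenever $\tau\le c_1n^{-3}$. Let $\eps_1=c_1n^{-3}\eps/T$, which is at most $\min\{\eps,1/n\}$. The interval
$$
e^{-2^{11}C_1n}\eps_1\le\tau\le\eps_1
$$
has mass $2^{11}C_1n$ for the measure $d\tau/\tau$. By \eqref{budget}, $V\le2^{-10}$ on a subset of positive measure. At such a time, \eqref{Yom} and \eqref{Ilow} give
$$
\omega(T-\eps)\ge c|Y(t)|\ge c\,n^{-1/4}\big(e^{-2^{11}C_1n}\eps_1\big)^{3C_1n/2}e^{-Cn^2}d\ge e^{-Cn^2}\Big(\frac\eps T\Big)^{Cn}d.
$$
Since $n\le C\nu$, this is the claim. Under (A.5), $|\PP_1-\PP_2|\ge c_L|\delta\psi|$, and $c_L$ can be absorbed because $\nu\ge1/L$.
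\end{proof}

\begin{corollary}\label{cor}
Assume (A.1)--(A.4) and $u_T=0$.
\begin{itemize}
\item[(a)] If $\psi_1(t)-\psi_2(t)=O((T-t)^k)$ as $t\to T$ for every $k$, then $m_{0,1}=m_{0,2}$.
\item[(b)] For each $\eps\in(0,T]$ there is $C_\eps$ such that $W_1\le C_\eps|\log\omega(T-\eps)|^{-1/2}$ whenever $0<\omega(T-\eps)<1$.
\item[(c)] Consider two markets with the same $L,T,\sigma,\lambda,\gamma,\kappa$ and possibly different price functions. If they have the same price and the same aggregate production on $[0,T]$, then $m_{0,1}=m_{0,2}$.
\end{itemize}
Under (A.5), assertions (a) and (b) also hold with prices in place of productions.
\end{corollary}
\begin{proof}
For (a), if the densities were distinct, taking $k>C\nu$ and $\eps\to0$ would contradict the theorem. For (b), we have $\nu\le\sqrt{2K}/d$, so
$|\log\omega(T-\eps)|\le C_\eps\nu^2+\log(1/d)\le C_\eps d^{-2}$. We conclude with $W_1\le\sqrt L\,d$. In (c), both equilibria solve \eqref{MFG} for the price function $\tilde P(t,a)=\PP(t)$. It satisfies (A.3) by Lemma \ref{exist}, so (a) applies.
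\end{proof}

\begin{remark}\label{nonoise}
The noise is essential. Suppose $\sigma=0$, $u_T=0$ and $L>\bar qT$, and let $m_0$ be supported in $(\bar qT,L)$. Then no producer runs out, each one extracts at rate $p/(2\kappa)$, and the price solves $p+\gamma=P(t,p/(2\kappa))$ whatever $m_0$ is.
\end{remark}

\section{Optimality of the estimate}
The factor $e^{-C\nu^2}$ in Theorem \ref{main} corresponds to the decay of a mode of wave number $\nu$. The factor $\eps^{C\nu}$ bounds the order of contact of two production curves, in analogy with the vanishing order of eigenfunctions \cite{DF}. We show that both factors occur, for all data covered by the theorem. Since the equilibrium mixes Fourier modes, we select the initial densities by a topological argument.

Fix a smooth $\bar m\in\MK$ with $0<\bar m<K$ on $(0,L]$. This is possible because $KL>1$.

\begin{theorem}\label{sharp}
Assume (A.1)--(A.4) and $u_T=0$. There are $c,C,n_0>0$ such that, for every integer $n\ge n_0$ and every $\eps\in(0,T/2]$, there exist smooth $m_{0,1},m_{0,2}\in\MK$, positive on $(0,L]$, with
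\begin{equation}\label{sizes}
cn\le\nu\le Cn,\qquad\frac cn\le W_1\le\sqrt L\,d\le\frac Cn,
\end{equation}
and
$$
\max_{[T-\eps,T]}\big(|\psi_1-\psi_2|+|\PP_1-\PP_2|\big)\le e^{-cn^2}\Big(\frac\eps T\Big)^{cn}d.
$$
In particular, for $\eps\le T/2$ the exponent $1/2$ in Corollary \ref{cor}(b) cannot be increased.
\end{theorem}
\begin{proof}
\textit{Step 1.} Choose $h>0$ with $h<\bar m<K-h$ on $[L/3,2L/3]$, and a nonzero $\chi\in\mathcal C_c^\infty(0,1)$ with $\int\chi=0$ and $|\chi|\le h$. Split $[L/3,2L/3]$ into $4n$ equal intervals, and transport $\chi$ to the $j$-th one by an affine change of variable, obtaining $\chi_j$. For $\xi\in[-1,1]^{4n}$, set
$$
m_{0,1}=\bar m+\sum_j\xi_j\chi_j,\qquad m_{0,2}=\bar m-\sum_j\xi_j\chi_j.
$$
The primitives of the $\chi_j$ have disjoint supports and height of order $1/n$. Hence \eqref{sizes} holds whenever at least $2n$ coordinates of $\xi$ have modulus $1$.

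Identify $\mathbb R^{2n+1}$ with the polynomials of degree at most $2n$. For $\theta$ in the unit sphere $\mathbb S^{2n}$, at least $2n$ of the values $\theta(1),\dots,\theta(4n)$ are nonzero. By compactness, the $2n$-th largest of their moduli is bounded below by some $\alpha_n>0$. Define
$$
\xi_j(\theta)=\max\big\{-1,\min\{1,\theta(j)/\alpha_n\}\big\}.
$$
Each $\theta$ then gives a pair satisfying \eqref{sizes}. The corresponding function $F\in\mathcal C([0,T];L^2)$ is continuous in $\theta$ by \eqref{Lip}. It is odd in $\theta$, since changing the sign of $\theta$ exchanges the two densities.

\textit{Step 2.} Let $\eps_0=\min\{\eps,\tau_0\}$. By the Borsuk--Ulam theorem, a continuous odd map from $\mathbb S^{2n}$ to $\mathbb R^{2n}$ has a zero. We can therefore choose $\theta$ such that, for $j=0,\dots,n-1$,
$$
\big(F,\cos((j+\tfrac12)\pi z/\ell)\big)=0\ \text{ at }t=T/2,\qquad\langle F,z^{2j}\rangle=0\ \text{ at }t=T-\eps_0.
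$$
The first conditions give $\Lambda(T/2)\ge cn^2$. By Lemma \ref{dirichlet}, $\Lambda\ge cn^2$ on $[0,T/2]$ and $\Lambda\le Cn^2$ on $[0,T]$. The same lemma and \eqref{Lip} then give
\begin{equation}\label{small}
\|F(t)\|^2\le Ce^{-cn^2}d^2,\qquad\omega(t)^2+\|\varrho(t)\|_{L^2}^2\le Cn^2e^{-cn^2}d^2\qquad(t\ge T/2).
\end{equation}

The even Hermite polynomials in $z/(2\sqrt\tau)$ form an orthogonal basis of $L^2((0,\infty),G\,dz)$. The one of degree $2j$ is an eigenfunction of $\tau\mathcal A$ with eigenvalue $j$. Extending $F$ by zero beyond $\ell$, we see that the second conditions give $N(T-\eps_0)\ge n$. By \eqref{Nprime}, $N\ge cn$ on $[T-\tau_0,T-\eps_0]$ if $n$ is large. On this interval we also have $1+N\le C(1+N(T-\tau_0))\le C\Lambda(T-\tau_0)\le Cn^2$. If $\eps\le\tau_0$, then \eqref{omI}, \eqref{Iprime} and \eqref{small} yield
$$
\omega(T-\eps)^2\le Cn^2\Big(\frac\eps{\tau_0}\Big)^{cn}I(T-\tau_0)\le Cn^2\Big(\frac\eps{\tau_0}\Big)^{cn}e^{-cn^2}d^2.
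$$
If $\eps>\tau_0$, the final bound follows directly from \eqref{small}. For large $n$, the factor $Cn^2(T/\tau_0)^{cn}$ is absorbed by half of the exponent in $e^{-cn^2}$. Since $|\delta p|\le C_L|\delta\psi|$, this proves the estimate. Finally, $|\log\omega(T-\eps)|\ge cn^2$, so $W_1\ge c|\log\omega(T-\eps)|^{-1/2}$.
\end{proof}

\begin{remark}
By \eqref{small} and \eqref{dq}, these pairs satisfy $\|\varrho(t)\|_{L^2}+\|\delta u(t)\|_{\mathcal C^1}\le e^{-cn^2}$ for all $t\ge T/2$. Hence observing $u$ and $m$ on all of $[T/2,T]\times\LL$, in these norms, gives no better stability exponent than observing $\psi$ near $T$.
\end{remark}

\section{Non uniqueness for a nonzero terminal payoff}
If $u_T\not\equiv0$, the rent does not vanish at $T$. Producers with different reserves then extract at different rates until the end, and an excess in one group can offset a deficit in another. We find a price for which this compensation is exact at all times.

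\begin{theorem}\label{fail}
Assume (A.2), (A.4) and $u_T\not\equiv0$. There is $T_0>0$ such that, for every $T\le T_0$, there exist a price function $P(t,a)=A(t)-a$, with $A>\gamma$ continuous, and a nontrivial segment of smooth densities in $\MK$ whose equilibria all have the same price and aggregate production on $[0,T]$.
\end{theorem}
\begin{proof}
Let $g=u_T'$, so that $g(L)=0<\max g$. Choose $y_0\in(0,\max g)$ such that $\{g=y_0\}$ has measure zero. The set $\{g>y_0\}$ has positive measure, and $g$ is not a.e. constant on $\{g<y_0\}$. Hence $1$, $(y_0-g)_+$ and $\mathbf 1_{\{g<y_0\}}$ are linearly independent in $L^2(\LL)$, and there is $\varrho_0\in\mathcal C^\infty_c(\LL)$ with
$$
\int_0^L\varrho_0\,dx=0,\qquad\int_0^L(y_0-g)_+\varrho_0\,dx=0,\qquad\int_{\{g<y_0\}}\varrho_0\,dx=1.
$$
Fix $\alpha\in(0,y_0)$ such that $\int_{\{|g-y_0|\le2\alpha\}}|\varrho_0|\,dx\le1/4$, and let $J=[y_0-\alpha,y_0+\alpha]$. For $p\in\mathcal C([0,T];J)$, let $\varrho[p]$ solve $(ii)$ with policy $q[p]$ and initial datum $\varrho_0$. Set
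$$
k_p(t,y)=\int_0^L\big(y-\partial_xu[p](t,x)\big)_+\,\varrho[p](t,x)\,dx.
$$
By Lemma \ref{response}(b), $\|\partial_xu[p]-g\|_{L^\infty(Q)}+\|\varrho[p]-\varrho_0\|_{L^\infty(Q)}\to0$ as $T\to0$, uniformly in $p$. For small $T$ and $y\in J$, the sets $\{\partial_xu[p](t,\cdot)<y\}$ and $\{g<y_0\}$ therefore differ only inside $\{|g-y_0|\le2\alpha\}$. Taking $T_0$ small, we obtain
$$
|k_p(t,y_0)|\le\frac\alpha2,\qquad\partial_yk_p(t,y)=\int_{\{\partial_xu[p](t,\cdot)<y\}}\varrho[p]\,dx\ge\frac12\quad\text{for a.e. }y\in J.
$$
Thus the Lipschitz function $k_p(t,\cdot)$ has a unique zero $\hat p(t)\in J$. By the slope bound and Lemma \ref{response}(b), the map $p\mapsto\hat p$ is continuous and compact on $\mathcal C([0,T];J)$. Schauder's theorem gives a fixed point $p$, for which
$$
\int_0^Lq[p]\,\varrho[p]\,dx=0\qquad\text{for all }t\in[0,T].
$$
Let $m[p]$ start from $\bar m$, and set $\psi=\int q[p]m[p]\,dx$ and $A=\gamma+p+\psi$. For small $|s|$, the density $\bar m+s\varrho_0$ belongs to $\MK$. Its equilibrium is $(u[p],m[p]+s\varrho[p],q[p])$, whose production $\psi$ and price $\gamma+p$ do not depend on $s$.
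\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{fail} characterize the zero terminal payoff. Among the functions satisfying (A.2), it is the only one for which $m_0\mapsto\PP$ is injective on $\MK$ for every horizon and every price function satisfying (A.3) and (A.5). We do not claim that the intercept $A$ has the $\mathcal C^2$ regularity assumed in \cite{CLT}.
\end{remark}

\section{Observation on an arbitrary time interval}
To use prices observed before the end of the game, we assume:
\begin{itemize}
\item[\bf(A.6)] $P$ is real analytic in a neighborhood of $[0,T]\times[0,\infty)$, and $\partial_aP<0$.
\end{itemize}
This condition implies (A.5) and holds for both examples \eqref{examples}. No analyticity is required of $\sigma$ or $m_0$.

\begin{lemma}\label{analytic}
Assume (A.1)--(A.4) and (A.6). If the solution of \eqref{MFG} satisfies $q>0$ on $\overline Q$, then $\PP$ is real analytic in $(0,T)$.
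\end{lemma}
\begin{proof}
\textit{Step 1.} For small $\theta\in\mathbb R$, the map $t\mapsto t_\theta=t+\theta t(T-t)$ is a diffeomorphism of $[0,T]$, with derivative $j_\theta=1+\theta(T-2t)$. For $(\theta,\tilde p)$ near $(0,p)$ in $\mathbb R\times\mathcal C([0,T])$, consider
\begin{gather*}
\partial_t\tilde u+j_\theta\big(\sigma^2\partial^2_{xx}\tilde u-\lambda\tilde u+\kappa\tilde q^2\big)=0,\qquad\tilde q:=\frac{\tilde p-\partial_x\tilde u}{2\kappa},\\
\partial_t\tilde S-j_\theta\big(\partial_x(\sigma^2\partial_x\tilde S)+\tilde q\,\partial_x\tilde S\big)=0,
\end{gather*}
with the boundary, terminal and initial conditions of $(u,S)$. These conditions define a closed affine subspace of $W^{1,2}_4(Q)^2$, and the left hand sides are continuous polynomial maps with values in $L^4(Q)$. Since $q>0$, the pair $(u,S)$ is a solution for $(\theta,\tilde p)=(0,p)$. There, the derivative in $(\tilde u,\tilde S)$ is triangular, with invertible parabolic operators on the diagonal. The analytic implicit function theorem gives a solution which is analytic in $(\theta,\tilde p)$ and still has $\tilde q>0$. In particular, the supply
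$$
\Psi(\theta,\tilde p)=-\int_0^L\tilde q\,\partial_x\tilde S\,dx\in\mathcal C([0,T])
$$
is analytic, and $\Psi(0,\tilde p)=\int q[\tilde p]m[\tilde p]\,dx$.

\textit{Step 2.} The derivative of $\Psi(0,\cdot)$ at $p$ has the form $\Psi'h=\frac{S(\cdot,0)}{2\kappa}h+\mathcal Kh$. The operator $\mathcal K$ collects the variations of $\partial_x\tilde u$ and $\partial_x\tilde S$, so it is compact on $\mathcal C([0,T])$. Apply \eqref{mono} at $t=0$ to the prices $p+sh$ and $p$, with the same initial density. Dividing by $s^2$ and letting $s\to0$, we get
\begin{equation}\label{psd}
\int_0^Te^{-\lambda t}h\,\Psi'h\,dt\ge0.
\end{equation}
Now consider the market clearing equation
$$
\tilde p+\gamma-P\big(t_\theta,\Psi(\theta,\tilde p)\big)=0\qquad\text{in }\mathcal C([0,T]).
$$
Its left hand side is analytic by (A.6). Its derivative in $\tilde p$ at $(0,p)$ is $h\mapsto h-\partial_aP\,\Psi'h$, a compact perturbation of multiplication by a positive continuous function. If $h$ lies in the kernel, \eqref{psd} gives $\int e^{-\lambda t}h^2/\partial_aP\,dt\ge0$, so $h=0$. By the Fredholm alternative the derivative is invertible, and there is an analytic curve of solutions $\theta\mapsto\tilde p_\theta$ through $p$.

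Undoing the time change and using $\tilde q>0$, we obtain for each small $\theta$ a solution of \eqref{MFG} with the original data. By uniqueness, $\tilde p_\theta(t)=p(t+\theta t(T-t))$. For fixed $t\in(0,T)$ the left hand side is analytic in $\theta$, so $p$ is analytic near $t$.
\end{proof}

\begin{theorem}\label{anywindow}
Assume (A.1)--(A.4), (A.6) and $u_T=0$. Let two solutions satisfy $q_1,q_2>0$ on $\overline Q$. If $\PP_1=\PP_2$ on a set with an accumulation point in $(0,T)$, then $m_{0,1}=m_{0,2}$. The positivity condition holds for every $m_0\in\MK$ if
\begin{equation}\label{poscond}
C_P^2\le\kappa\,\sigma_0\,p_*\sqrt{\lambda+1/T}.
\end{equation}
\end{theorem}
\begin{proof}
By Lemma \ref{analytic}, the prices agree on $(0,T)$, and Corollary \ref{cor}(a) applies. For the last assertion, let $\mu=\lambda+1/T$ and
$$
w(t,x)=\frac{C_P^2}{4\kappa\mu}\,e^{1-t/T}\big(1-e^{-\sqrt\mu\,x/\sigma_0}\big).
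$$
Then $\partial_tw+\sigma^2\partial^2_{xx}w-\lambda w\le-C_P^2/(4\kappa)\le-H(p-\partial_xu)$. Since also $w\ge0$ and $\partial_xw(t,L)\ge0$, comparison gives $u\le w$. Both functions vanish at $x=0$, so \eqref{poscond} gives
$$
\partial_xu(t,0)\le\partial_xw(t,0)\le\frac{e\,C_P^2}{4\kappa\sigma_0\sqrt\mu}\le\frac e4\,p_*.
$$
The maximum principle for \eqref{phieq} extends this bound to $\overline Q$. Hence $p-\partial_xu\ge(1-e/4)p_*>0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ang} {\sc S.~Angenent}, {\em Nonlinear analytic semiflows}, Proc. Roy. Soc. Edinburgh Sect. A, 115 (1990), pp.~91--107.
\bibitem{BT} {\sc C.~Bardos and L.~Tartar}, {\em Sur l'unicit\'e r\'etrograde des \'equations paraboliques et quelques questions voisines}, Arch. Rational Mech. Anal., 50 (1973), pp.~10--25.
\bibitem{BHP} {\sc J.~F. Bonnans, S.~Hadikhanloo, and L.~Pfeiffer}, {\em Schauder estimates for a class of potential mean field games of controls}, Appl. Math. Optim., 83 (2021), pp.~1431--1464.
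\bibitem{CLT} {\sc F.~Camilli, M.~Lauri\`ere, and Q.~Tang}, {\em Learning equilibria in Cournot mean field games of controls}, arXiv:2405.01812.
\bibitem{CK} {\sc G.~Camliyurt and I.~Kukavica}, {\em Quantitative unique continuation for a parabolic equation}, arXiv:1711.06730.
\bibitem{CL} {\sc P.~Cardaliaguet and C.-A. Lehalle}, {\em Mean field game of controls and an application to trade crowding}, Math. Financ. Econ., 12 (2018), pp.~335--363.
\bibitem{CS} {\sc P.~Chan and R.~Sircar}, {\em Bertrand and Cournot mean field games}, Appl. Math. Optim., 71 (2015), pp.~533--569.
\bibitem{DLOY} {\sc L.~Ding, W.~Li, S.~Osher, and W.~Yin}, {\em A mean field game inverse problem}, arXiv:2007.11551.
\bibitem{DF} {\sc H.~Donnelly and C.~Fefferman}, {\em Nodal sets of eigenfunctions on Riemannian manifolds}, Invent. Math., 93 (1988), pp.~161--183.
\bibitem{GB} {\sc P.~J. Graber and A.~Bensoussan}, {\em Existence and uniqueness of solutions for Bertrand and Cournot mean field games}, Appl. Math. Optim., 77 (2018), pp.~47--71.
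\bibitem{GS} {\sc P.~J. Graber and R.~Sircar}, {\em Master equation for Cournot mean field games of control with absorption}, J. Differential Equations, 343 (2023), pp.~816--909.
\bibitem{GHS} {\sc P.~Graewe, U.~Horst, and R.~Sircar}, {\em A maximum principle approach to deterministic mean field games of control with absorption}, arXiv:2104.06152.
\bibitem{GLL} {\sc O.~Gu\'eant, J.-M. Lasry, and P.-L. Lions}, {\em Mean field games and applications}, in Paris-Princeton Lectures on Mathematical Finance 2010, Springer, 2011, pp.~205--266.
\bibitem{HCM} {\sc M.~Huang, P.~E. Caines, and R.~P. Malham\'e}, {\em Large-population cost-coupled LQG problems with nonuniform agents}, IEEE Trans. Automat. Control, 52 (2007), pp.~1560--1571.
\bibitem{Hub} {\sc M.~K. Hubbert}, {\em Energy Resources}, National Academy of Sciences--National Research Council, Publication 1000-D, 1962.
\bibitem{ILY} {\sc O.~Imanuvilov, H.~Liu, and M.~Yamamoto}, {\em Unique continuation for a mean field game system}, arXiv:2305.00617.
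\bibitem{KA} {\sc M.~V. Klibanov and Y.~Averboukh}, {\em Lipschitz stability estimate and uniqueness in the retrospective analysis for the mean field games system via two Carleman estimates}, arXiv:2302.10709.
\bibitem{KLL} {\sc M.~V. Klibanov, J.~Li, and H.~Liu}, {\em H\"older stability and uniqueness for the mean field games system via Carleman estimates}, arXiv:2304.00646.
\bibitem{LSU} {\sc O.~A. Lady\v zenskaja, V.~A. Solonnikov, and N.~N. Ural'ceva}, {\em Linear and Quasilinear Equations of Parabolic Type}, American Mathematical Society, 1968.
\bibitem{LL} {\sc J.-M. Lasry and P.-L. Lions}, {\em Mean field games}, Jpn. J. Math., 2 (2007), pp.~229--260.
\bibitem{LLZ} {\sc H.~Liu, C.~W.~K. Lo, and S.~Zhang}, {\em Inverse problems for mean field games}, arXiv:2503.14914.
\bibitem{LMZ} {\sc H.~Liu, C.~Mou, and S.~Zhang}, {\em Inverse problems for mean field games}, arXiv:2205.11350.
\bibitem{LY} {\sc H.~Liu and M.~Yamamoto}, {\em Stability in determination of states for the mean field game equations}, arXiv:2304.05896.
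\bibitem{PW} {\sc K.~D. Phung and G.~Wang}, {\em Quantitative unique continuation for the semilinear heat equation in a convex domain}, J. Funct. Anal., 259 (2010), pp.~1230--1247.
\bibitem{Pin} {\sc A.~Pinkus}, {\em $n$-Widths in Approximation Theory}, Springer, 1985.
\bibitem{Poon} {\sc C.-C. Poon}, {\em Unique continuation for parabolic equations}, Comm. Partial Differential Equations, 21 (1996), pp.~521--539.
\end{thebibliography}

\end{document}
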